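\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\smallqed}{\hfill {\tiny ($\diamond$)} \medskip}
\newcommand{\2}{\vspace{0.2cm}}
\newcommand{\CE}{\textsc{Cluster Editing}}

\title{Minimum-cost (1,1)-Cluster Editing is Equivalent to Matching,\\ and a Dichotomy for All Local Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In $(1,1)$-Cluster Editing, a graph with $n$ vertices and $m$ edges is to be turned into a disjoint union of cliques, subject to bounds in $\{0,1\}$ on the numbers of edges added and deleted at each vertex. Gutin and Yeo (2023) proved that the existence of a solution can be decided in polynomial time. We strengthen their theorem in two ways. (i) We let each vertex have any finite down-closed set of permitted pairs (additions, deletions), its \emph{budget}. If no budget contains $(2,1)$ or $(0,2)$, then a solution of \emph{minimum cost}, for arbitrary non-negative editing costs, can be found in polynomial time. Every other budget makes the decision problem NP-complete, even when all vertices have that budget. (ii) We show that $(1,1)$-Cluster Editing and perfect matching reduce to each other in linear time, with or without costs. This gives time $O(m+n^{3/2})$ for the decision problem and $O(m+n^{3/2}\log(nW))$ for integer costs at most $W$. The algorithm in (i) rests on the fact that the possible clusters have a claw-free intersection graph. It yields a one-page proof of the theorem of Gutin and Yeo, who asked for a simpler argument.
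\end{abstract}

\section{Introduction}

A \emph{cluster graph} is a graph whose components are complete. In \CE{} one wants to reach a cluster graph from a given graph $G$ by few \emph{edits}, that is, additions and deletions of edges. The problem is {\sf NP}-hard \cite{KM,SST}. It is also {\sf W}[1]-hard when parameterized by the number of deletions \cite{FKSSS}. Komusiewicz and Uhlmann \cite{KU} proposed to bound the number of edits at each vertex by a constant $t$, and proved {\sf NP}-hardness for $t=4$. Minimizing $t$ is known as min-max correlation clustering \cite{PM,HIA}.

Abu-Khzam \cite{AK} bounded additions and deletions separately. An instance of his $(a,d)$-\CE{} problem gives each vertex $v$ two numbers $a^*(v)\le a$ and $d^*(v)\le d$, and at most $a^*(v)$ edges may be added and at most $d^*(v)$ deleted at $v$. By \cite{AK,KU}, the problem is in {\sf P} if $d=0$ or $(a,d)=(0,1)$, and it is {\sf NP}-complete if $d\ge2$, or if $d=1$ and $a\ge 2$. Gutin and Yeo \cite{GY} confirmed Abu-Khzam's conjecture that the last case, $a=d=1$, is in {\sf P}. Their algorithm decides whether a solution exists. It does not minimize the total number of edits, which is also bounded in Abu-Khzam's general model, and no explicit running time is given. Most of their proof is spent on removing 4-cycles, and they asked whether this part can be made shorter and simpler. We know of no later improvement of their theorem.

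We work in a model that contains both kinds of local bounds. A \emph{budget} is a finite non-empty set $B$ of pairs of non-negative integers such that $(i,j)\in B$ implies $(i',j')\in B$ whenever $0\le i'\le i$ and $0\le j'\le j$. An \emph{instance} is a graph $G$ with a budget $B(v)$ for each vertex $v$. A \emph{solution} turns $G$ into a cluster graph so that, if $i$ edges are added and $j$ are deleted at $v$, then $(i,j)\in B(v)$. An instance may also give each pair of vertices a non-negative integer \emph{cost} $c(uv)$; the cost of a solution is the total cost of the edited pairs. A budget is \emph{tame} if it contains neither $(2,1)$ nor $(0,2)$, and \emph{wild} otherwise. The budgets of $(1,1)$-\CE{} are tame. A tame budget may, moreover, permit any number of additions at a vertex at which no edge is deleted.

We improve the theorem of Gutin and Yeo as follows.
\begin{description}
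\item[Dichotomy (Theorem \ref{thm:main})] If all budgets are tame, then a minimum-cost solution can be found in polynomial time. For every wild budget $B$, the existence of a solution is {\sf NP}-complete even if $B(v)=B$ for all $v$.
\item[Running time (Theorem \ref{thm:time})] $(1,1)$-\CE{} reduces in linear time to one perfect matching problem on a graph of size $O(n)$, and perfect matching reduces in linear time to $(1,1)$-\CE{}. The same holds for the minimum-cost versions.
\end{description}
The dichotomy also shows that the problem with at most $t$ edits at each vertex is {\sf NP}-complete for every $t\ge2$.

Section \ref{sec:scheme} states the reductions that need longer proofs. Section \ref{sec:tame} gives the algorithm for tame budgets, which uses none of them, and then derives the two theorems. The postponed proofs are in Sections \ref{sec:match} and \ref{sec:wild}, and Section \ref{sec:disc} has some remarks and questions.

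\2

The following terminology is used throughout. The input graph has $n$ vertices and $m$ edges and is given by adjacency lists. Costs are at most $W\ge1$. In explicit time bounds, looking up a cost and doing arithmetic on costs take constant time. We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of $v$, and $\delta(C)$ for the set of edges with exactly one end in $C$. A \emph{leaf} is a vertex of degree 1. The path and the cycle with $k$ vertices are $P_k$ and $C_k$, and $[k]=\{1,\dots,k\}$.

We view a solution as a partition of $V(G)$ into \emph{clusters}. A vertex $v$ of a cluster $C$ \emph{gains} $|C\setminus N[v]|$ edges and \emph{loses} $|N(v)\setminus C|$ edges. Splitting $C$ into the components of $G[C]$ only cancels additions, so \emph{we always require clusters to induce connected subgraphs}. A non-empty set $C$ is \emph{feasible} if $G[C]$ is connected and $(|C\setminus N[v]|,|N(v)\setminus C|)\in B(v)$ for all $v\in C$. Thus the solutions are the partitions of $V(G)$ into feasible sets. Put
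\[
w(C)=\sum_{e\in\delta(C)}c(e)+2\sum_{\{u,v\}\subseteq C,\ uv\notin E(G)}c(uv).
\]
The sum of $w(C)$ over the clusters of a solution is twice its cost.

\section{Scheme of the reductions}\label{sec:scheme}

We pass from $(1,1)$-\CE{} to matching through an intermediate problem. A \emph{tiling instance} consists of a triangle-free graph $H$ of maximum degree at most 3 and a family of vertex sets, called \emph{tiles}, with non-negative integer weights. Each tile $C$ induces $P_1$, $P_2$, $P_3$ or $C_4$, and $\delta_H(C)$ is a matching. A \emph{tiling} of $Y\subseteq V(H)$ is a partition of $Y$ into tiles, and its weight is the total weight of these tiles.

\begin{lemma}\label{lem:totiling}
Given an instance of $(1,1)$-\CE{}, in time $O(n+m)$ we can either conclude that it has no solution, or find a tiling instance on an induced subgraph $H$ of $G$, with weights $w(C)$, and a partition $\mathcal K$ of $V(G)\setminus V(H)$, such that the solutions are exactly the unions of $\mathcal K$ with tilings of $V(H)$.
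\end{lemma}

\begin{lemma}\label{lem:tomatching}
Given a tiling instance with $h$ vertices and weights $O(W)$, in time $O(h)$ we can either conclude that $V(H)$ has no tiling, or build a graph with $O(h)$ vertices and edges and integer edge weights of absolute value $O(hW)$ that has a perfect matching if and only if $V(H)$ has a tiling. A (minimum-weight) perfect matching yields a (minimum-weight) tiling in time $O(h)$.
\end{lemma}

There is also a reduction in the opposite direction.

\begin{lemma}\label{lem:frommatching}
Given a graph $F$ with non-negative integer edge weights and no isolated vertices, in linear time we can build an instance of $(1,1)$-\CE{} whose solutions correspond bijectively to the perfect matchings of $F$, with cost equal to weight.
\end{lemma}

The last lemma is the negative half of the dichotomy.

\begin{lemma}\label{lem:wild}
For every fixed wild budget $B$, it is {\sf NP}-complete to decide whether an instance in which all vertices have budget $B$ has a solution.
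\end{lemma}

\section{Polynomial-time algorithm for tame budgets}\label{sec:tame}

Call a feasible set $C$ a \emph{candidate} if $|C|\ge2$ and $\delta(C)$ is a non-empty matching.

\begin{lemma}\label{lem:claw}
If all budgets are tame, then no candidate meets three pairwise disjoint candidates.
\end{lemma}
\begin{proof}
Suppose that a candidate $C$ meets pairwise disjoint candidates $C_1,C_2,C_3$. If $|C|=3$, then each $C_i$ contains exactly one vertex of $C$. Some vertex of $C$ is adjacent to the other two, and so some $\delta(C_i)$ is not a matching. Hence $|C|\ge4$.

Choose $z\in C$ with a neighbour outside $C$. As $(2,1)\notin B(z)$, we have $|C\setminus N[z]|\le1$. At least two of the sets $C_i$ avoid $z$, so one of them, say $C_1$, satisfies $z\notin C_1$ and $C_1\cap C\subseteq N(z)$. Since $\delta(C_1)$ is a matching, $C_1\cap C$ consists of a single vertex $y$, and $z$ is the only neighbour of $y$ outside $C_1$. Thus $z$ is the only neighbour of $y$ in $C$, and $|C\setminus N[y]|\ge2$. But $G[C_1]$ is connected and has at least two vertices, so $y$ has a neighbour in $C_1$, which lies outside $C$. The feasibility of $C$ now gives $(2,1)\in B(y)$, a contradiction.
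\end{proof}

A graph is \emph{claw-free} if it has no induced $K_{1,3}$. We use the theorem of Minty \cite{Minty}, as corrected by Nakamura and Tamura \cite{NT}, that a maximum-weight independent set in a claw-free graph can be found in polynomial time; see also \cite{FOS}.

\begin{lemma}\label{lem:tame}
If all budgets are tame, then in polynomial time we can find a minimum-cost solution or conclude that there is no solution.
\end{lemma}
\begin{proof}
Components can be treated separately, and those with at most two vertices are trivial. So let $G$ be connected with $n\ge3$. We test the partition $\{V(G)\}$ directly, and it remains to find the best of the other solutions. No vertex may lose two edges. Hence every cluster $C$ of such a solution has a non-empty matching as $\delta(C)$, and so it is a candidate or a single leaf.

Let $C$ be a candidate and let $zy\in\delta(C)$ with $z\in C$. Then $C$ consists of $N[z]\setminus\{y\}$ and at most one more vertex. Therefore there are at most $2mn$ candidates, and we can list them in polynomial time.

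Let $U$ be the set of vertices that are not leaves. Every candidate meets $U$, and the neighbour of every leaf is in $U$. Let $L(C)$ be the set of leaves outside $C$ whose neighbour is in $C$. Let $\mathcal C$ be the set of candidates $C$ such that $\{y\}$ is feasible for all $y\in L(C)$, and put $w'(C)=w(C)+\sum_{y\in L(C)}w(\{y\})$.

The candidates in a solution other than $\{V(G)\}$ are pairwise disjoint members of $\mathcal C$ that cover $U$. Conversely, let $\mathcal P\subseteq\mathcal C$ be a family of pairwise disjoint sets that covers $U$. A candidate containing a leaf contains its neighbour. So the sets $L(C)$ with $C\in\mathcal P$ partition the uncovered vertices. Adding these vertices as singletons gives a solution of cost $\frac12\sum_{C\in\mathcal P}w'(C)$.

Let $M=1+\sum_{C\in\mathcal C}w'(C)$, and give $C\in\mathcal C$ the positive weight $M|C\cap U|-w'(C)$. A family $\mathcal P$ of pairwise disjoint members of $\mathcal C$ has weight $M|U|-\sum_{C\in\mathcal P}w'(C)>M(|U|-1)$ if it covers $U$, and weight at most $M(|U|-1)$ otherwise. So it suffices to find a maximum-weight independent set in the intersection graph of $\mathcal C$. This graph is claw-free by Lemma \ref{lem:claw}.
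\end{proof}

We can now state our two main results.

\begin{theorem}\label{thm:main}
For instances in which all budgets are tame, the existence of a solution can be decided, and a minimum-cost solution found, in polynomial time. For every wild budget $B$, the existence of a solution is {\sf NP}-complete even if all vertices have budget $B$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:tame} and \ref{lem:wild}.
\end{proof}

\begin{theorem}\label{thm:time}
$(1,1)$-\CE{} and perfect matching reduce to each other in linear time, and so do their minimum-cost versions. Moreover, $(1,1)$-\CE{} can be solved in time $O(m+n^{3/2})$, and a minimum-cost solution can be found in time $O(m+n^{3/2}\log(nW))$.
\end{theorem}
\begin{proof}
The reductions are Lemmas \ref{lem:totiling}, \ref{lem:tomatching} and \ref{lem:frommatching}; note that a feasible set with at most four vertices has $w(C)=O(W)$. In a graph with $n'$ vertices and $m'$ edges, a maximum matching can be found in time $O(m'\sqrt{n'})$ \cite{MV}. For integer weights of absolute value at most $W'$, a minimum-weight perfect matching can be found in time $O(m'\sqrt{n'}\log(n'W'))$ \cite{DPS}. We apply these with $n',m'=O(n)$ and $W'=O(nW)$.
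\end{proof}

A small number of wild vertices can be allowed as well. The next result applies, in particular, to $(a,d)$-\CE{} for all fixed $a$ and $d$.

\begin{corollary}\label{cor:fpt}
Fix $t$. If every budget permits at most $t$ edits in total and at most $k$ vertices have wild budgets, then a minimum-cost solution, if any, can be found in time $2^{O(k)}$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Heidrich, Irmai and Andres \cite[Corollary 1]{HIA} showed that, in a partition with at most $t$ edits at every vertex, a vertex $v$ with $|N[v]|>4t$ has the cluster $\{u: |N[u]\cap N[v]|>|N[v]|/2\}$. If $|N[v]|\le4t$, then the cluster of $v$ is a connected set of at most $5t$ vertices, all of degree less than $6t$. So there are $O(1)$ possible clusters for each vertex, and we can list them.

Try all choices of clusters for the wild vertices in which the chosen sets are feasible and pairwise equal or disjoint. Delete the union $Z$ of the chosen sets, and replace each remaining $B(v)$ by $\{(i,j):(i,j+|N(v)\cap Z|)\in B(v)\}$. Reject the choice if one of these sets is empty. Otherwise they are tame budgets, and Lemma \ref{lem:tame} finds the cheapest way to complete the choice.
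\end{proof}

\section{Reductions between $(1,1)$-Cluster Editing and perfect matching}\label{sec:match}

Here we prove Lemmas \ref{lem:totiling}--\ref{lem:frommatching}. That triangles and vertices of degree at least 4 can be eliminated is due to Abu-Khzam \cite{AK} and Gutin and Yeo \cite{GY}; we only have to do it in linear time. The four shapes of tiles, the exclusion of $K_{2,3}$, and the three patterns on a 4-cycle used below also come from \cite{GY}.

\2

\noindent{\bf Lemma \ref{lem:totiling}} (in brief){\bf.} \emph{$(1,1)$-\CE{} reduces to tiling in time $O(n+m)$.}
\begin{proof}
Let $T$ be a triangle. In any solution $T$ lies in one cluster, since otherwise one of its vertices loses two edges. A vertex of this cluster has at least two neighbours in $T$, and any other vertex has at most one. So the cluster is $K(T)=\{u:|N(u)\cap T|\ge2\}$.

For each vertex $v$, choose $\min\{4,\deg(v)\}$ neighbours and test all pairs of them for adjacency. These at most $6n$ tests take time $O(n+m)$ altogether, by radix sorting the pairs together with the edges. If a test for $v$ succeeds, record a triangle $T_v$ containing $v$. If $\deg(v)\ge4$ and no test succeeds, then there is no solution: three of the chosen neighbours would be in the cluster of $v$, and each would gain two edges.

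Start with $\mathcal K=\emptyset$ and scan the vertices $v$ for which $T_v$ is defined. If $v$ is in no member of $\mathcal K$, compute $K(T_v)$. If this set is infeasible or meets a member of $\mathcal K$, then there is no solution and we stop. Otherwise add it to $\mathcal K$. Such a step takes time proportional to the sum of the degrees in $K(T_v)$. All sets computed, except perhaps the last, are pairwise disjoint, so the total time is $O(n+m)$.

Let $H=G-\bigcup\mathcal K$. Each vertex of $H$ has degree at most 3 in $G$ and lies on no triangle. A feasible subset of $V(H)$ induces a connected triangle-free graph whose non-edges form a matching. Such a graph has at most four vertices, and it is $P_1$, $P_2$, $P_3$ or $C_4$. Take as tiles the feasible sets $C\subseteq V(H)$ for which $\delta_H(C)$ is a matching; they can be listed in time $O(n)$. Every solution contains $\mathcal K$, and its other clusters are tiles. Conversely, $\mathcal K$ together with a tiling of $V(H)$ is a partition into feasible sets.
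\end{proof}

\noindent{\bf Lemma \ref{lem:tomatching}} (in brief){\bf.} \emph{Tiling reduces to perfect matching in linear time, with or without weights.}
\begin{proof}
All degrees and neighbourhoods are taken in $H$, and $w(C)$ is the weight of a tile $C$. Each vertex lies in $O(1)$ tiles. Since $\delta(C)$ is a matching, the ends of a tile inducing $P_3$ have degree at most 2.

Suppose that two vertices $x,x'$ have three common neighbours. A tile containing $x$ contains two of them, hence $x'$, and hence the third. This is impossible, as tiles have at most four vertices. We can detect this situation in linear time, so assume that $H$ has no subgraph $K_{2,3}$. Then two distinct 4-cycles share at most one edge: two adjacent common edges would give a $K_{2,3}$, and two disjoint ones a triangle. As degrees are at most 3, we obtain the following.
\begin{itemize}
\item[$(*)$] If distinct 4-cycles $S$ and $S'$ both contain a vertex $x$, then $\deg(x)=3$, the cycles share exactly one edge at $x$, and $S'$ contains the edge at $x$ that is not on $S$. In particular, each edge is on at most two 4-cycles.
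\end{itemize}
A \emph{patch} is the vertex set of a component of the union of all 4-cycles. A \emph{link} is an edge that is on no 4-cycle and has both ends in some tile.

\2

{\bf Claim A:} \emph{Let $uv$ be a link with $u$ on a 4-cycle $S$. Every tile containing $u$ and $v$ is a path $vuu'$, where $uu'$ is an edge of $S$ and $\deg(u')=2$. Moreover, $v$ is in no patch.}

\2

{\bf Proof of Claim A:} We have $\deg(u)=3$, so the tile contains at least two neighbours of $u$. It does not induce $C_4$, because $uv$ is on no 4-cycle. Hence it is a path $vuu'$, whose ends have degree at most 2. The two edges at $u$ other than $uv$ are on $S$. Finally, $v$ has at most one edge besides $uv$, so it is on no 4-cycle.\smallqed

{\bf Claim B:} \emph{Each patch is incident with at most two links.}

\2

{\bf Proof of Claim B:} Let $a_0$ be a vertex of the patch that is incident with a link. By Claim A there is a 4-cycle $S_1=a_0a_1b_1b_0a_0$ with $\deg(b_0)=2$. By $(*)$, no other 4-cycle contains $a_0$ or $b_0$.

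Suppose that we have defined $S_i=a_{i-1}a_ib_ib_{i-1}a_{i-1}$, and that $a_{i-1}a_i$ and $b_{i-1}b_i$ are on no other 4-cycle. This holds for $i=1$. If $a_ib_i$ is on no other 4-cycle, stop. Otherwise let $S_{i+1}=a_ia_{i+1}b_{i+1}b_ia_i$ be that cycle. By $(*)$, a 4-cycle other than $S_{i+1}$ through $a_ia_{i+1}$ would contain $a_{i-1}a_i$. It would therefore be $S_i$, which does not contain $a_ia_{i+1}$. The same argument applies to $b_ib_{i+1}$, so the hypothesis holds for $i+1$.

Consider the graph whose vertices are the 4-cycles in the patch, two being adjacent if they share an edge. It is connected by $(*)$. In this graph $S_1,S_2,\dots$ is a non-backtracking walk, and each $S_i$ has no neighbours other than its predecessor and successor on the walk. As $S_1$ has no predecessor, the walk is a path $S_1,\dots,S_k$, and it contains all 4-cycles of the patch.

For $0<i<k$, the vertices $a_i$ and $b_i$ have three edges on 4-cycles. So the only vertices of the patch that can have a link are $a_0$, $a_k$ and $b_k$, and each has at most one. If both $a_k$ and $b_k$ had links, then both neighbours $a_{k-1}$ and $b_k$ of $a_k$ on $S_k$ would have degree 3. This contradicts Claim A.\smallqed

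A \emph{hub} is a vertex of degree 3 that is in no patch. A tile containing a hub $u$ is a $P_3$ with middle vertex $u$, and its ends are not hubs. So it has the form $C_{u,e}=N[u]\setminus\{v\}$ for an edge $e=uv$. In particular, no link joins two hubs. The other end of a link at a hub has degree at most 2, and hence is in no patch.

Partition the non-hub vertices into \emph{nodes}: the patches, and singletons for the remaining vertices, which have degree at most 2. By Claims A and B, no link has both ends in one node, and each node is incident with at most two links. Thus the nodes and the links between them form a disjoint union of paths and cycles, where cycles of length two are allowed. A \emph{wire} is the union of the nodes on one of these paths or cycles. Every edge inside a tile is a link or lies within a patch. Hence every tile without a hub is contained in one wire.

A wire $X$ is joined to hubs by $r\le2$ links $e_i=u_iv_i$, $i\in[r]$, where $v_i\in X$. For $I\subseteq[r]$, let $f_X(I)$ be the minimum weight of a tiling of $X\setminus\{v_i:i\in[r]\setminus I\}$. We put $f_X(I)=\infty$ if there is no such tiling, and also if $r=2$, $I=\emptyset$ and $v_1=v_2$. The latter is the only case in which the tiles of two hubs can overlap. It follows that the minimum weight of a tiling of $V(H)$ is the minimum of
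\begin{equation}\label{eq:obj}
\sum_{\text{hubs }u}w(C_{u,e(u)})+\sum_{\text{wires }X}f_X(\{i: e(u_i)=e_i\})
\end{equation}
over all choices of an edge $e(u)$ at each hub $u$ such that $C_{u,e(u)}$ is a tile.

\2

{\bf Claim C:} \emph{The values of $f_X$, and tilings attaining the finite ones, can be computed in time $O(|X|)$.}

\2

{\bf Proof of Claim C:} The set $Y$ to be tiled is a union of nodes. Since tiles are connected, a tiling of $Y$ is the same as an assignment of a tile $C_y$ with $y\in C_y\subseteq Y$ to each $y\in Y$ such that
\begin{equation}\label{eq:cons}
C_x=C_y\quad\text{whenever $xy$ is an edge and $x\in C_y$.}
\end{equation}
Call the restriction of this assignment to a node its \emph{state}. A singleton has $O(1)$ possible states. We show that a patch $Q$ has at most three.

Say that an edge at $y\in Y$ is \emph{cut} if it leaves $C_y$. At most one edge is cut at each vertex of $Y$. Let $S$ be a 4-cycle in $Q$. If no edge of $S$ is cut, then $V(S)$ is a tile and all other edges at $V(S)$ are cut. Otherwise at least two edges of $S$ are cut, so the cut edges at $V(S)$ are exactly two opposite edges of $S$. This gives three patterns, and a vertex of degree 3 on $S$ has a different cut edge in each of them. By $(*)$, the pattern on one 4-cycle therefore determines the pattern on every 4-cycle meeting it, and so it determines all cut edges at $Q$. By Claim A, every edge inside a tile that meets $Q$ has an end in $Q$. Hence the cut edges at $Q$ determine the state of $Q$.

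We generate the at most three states of $Q$ by propagation in time $O(|Q|)$. We discard any in which some $C_y$ is not a tile contained in $Y$, or (\ref{eq:cons}) fails inside $Q$. The remaining conditions (\ref{eq:cons}) concern links, and so they involve only consecutive nodes of a path or cycle. Charge the weight of each tile to one fixed vertex of that tile. Dynamic programming along the path now finds a minimum-weight assignment in linear time. For a cycle, we run it once for each state of one node.\smallqed

It remains to minimize (\ref{eq:obj}), which we do with matching gadgets of a standard kind. Their vertices are \emph{required} or \emph{optional}, and a matching is \emph{valid} if it covers all required vertices. A minimum over the empty set is $\infty$.

\2

{\bf Claim D:} \emph{Let $f$ map the subsets of $[2]$ to $\mathbb Z\cup\{\infty\}$, with some finite value. There is a weighted graph $J_f$ with at most six vertices, including required vertices $q_1,q_2$, such that for each $I\subseteq[2]$ the minimum weight of a valid matching of $J_f-\{q_i:i\in I\}$ is $f(I)$.}

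\2

{\bf Proof of Claim D:} First let $f([2])$ be finite. Take required vertices $q_1,q_2,s$ and an optional vertex $o$. Add the edges $so$, $sq_1$, $sq_2$ and $q_1q_2$ with weights
\[
f([2]),\qquad f(\{2\}),\qquad f(\{1\}),\qquad f(\emptyset)-f([2]),
\]
omitting edges of infinite weight. For $I=[2],\{2\},\{1\},\emptyset$, the only possible valid matchings are $\{so\}$, $\{sq_1\}$, $\{sq_2\}$ and $\{q_1q_2,so\}$, respectively.

In general, choose $R\subseteq[2]$ with $f([2]\setminus R)$ finite, and apply this construction to the function $I\mapsto f(I\triangle R)$. For each $i\in R$, attach a new required vertex to $q_i$ by an edge of weight 0, and let it take over the name $q_i$. The new vertex must be matched to the old one exactly when $i\notin I$, which proves the claim.\smallqed

If some $f_X$ has no finite value, there is no tiling. Otherwise build a graph $J$ as follows. For each wire $X$ take $J_{f_X}$. If $r<2$, we first extend $f_X$ by $f_X(I)=f_X(I\cap[r])$, and we join each $q_i$ with $i>r$ to a new optional vertex by an edge of weight 0. Add every hub as a required vertex. For each tile $C_{u,e}$, add an edge of weight $w(C_{u,e})$ at $u$. Its other end is the vertex $q_i$ of $J_{f_X}$ if $e$ is the link $e_i$ of a wire $X$, and is a new optional vertex if $e$ is not a link.

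A valid matching of $J$ selects one $e(u)$ for each hub. By Claim D, the least weight of a valid matching with a given selection is (\ref{eq:obj}). Finally, take two copies of $J$ and join the two copies of each optional vertex by an edge of weight 0. A perfect matching of this graph restricts to a valid matching in each copy. Conversely, a valid matching of $J$, used in both copies, extends to a perfect matching of twice its weight. So a (minimum-weight) perfect matching gives a (minimum-weight) valid matching, and Claim C supplies the corresponding tiling. The bounds on size, weights and time follow from the construction.
\end{proof}

\noindent{\bf Lemma \ref{lem:frommatching}} (in brief){\bf.} \emph{Perfect matching reduces to $(1,1)$-\CE{} in linear time, preserving weights.}
\begin{proof}
We begin with a known degree reduction (see \cite{Biedl}). Replace each vertex $v$ of degree $k$ by a path $v_1s_1v_2\dots s_{k-1}v_k$ with edges of weight 0, and attach the $i$th edge of $v$ to $v_i$. Matching $s_1,\dots,s_{k-1}$ leaves exactly one $v_i$ uncovered, and each $v_i$ is left in exactly one way. So the resulting graph $F'$ has maximum degree at most 3, and its perfect matchings correspond to those of $F$.

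Replace each edge $uv$ of $F'$ by a path $uxyv$, and let $c(ux)$ be the weight of $uv$. Attach new leaves to the vertices of $F'$ until they all have degree 3. The new leaves get $d^*=0$, all other values of $a^*$ and $d^*$ are 1, and all other costs are 0.

This graph has no cycle of length 3 or 4, so every cluster of a solution is a path with at most three vertices. Each vertex of $F'$ is thus the middle vertex of its cluster. It loses exactly one edge, which does not lead to a leaf. If $ux$ is kept on a path $uxyv$, then $xy$ is deleted, and so $yv$ is kept. By symmetry, either only $xy$ is deleted, or exactly $ux$ and $yv$ are. The edges $uv$ of the second kind form a perfect matching of $F'$, which determines the solution and has weight equal to its cost. Conversely, making these deletions according to any perfect matching of $F'$ leaves components $P_2$ and $P_3$, and they form a solution.
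\end{proof}

\section{Hardness reductions for wild budgets}\label{sec:wild}

The proof below has two cases. The construction in Claim B is Abu-Khzam's construction for $(2,1)$-\CE{} \cite{AK}, padded with leaves. The one in Claim C adapts the connection between exact satisfiability and partitions of 4-regular graphs into triangles, due to van Rooij, van Kooten Niekerk and Bodlaender \cite{RKB}. Partitions into triangles were used for local error bounds in \cite{PM}. We add large girth in order to exclude large clusters.

\2

\noindent{\bf Lemma \ref{lem:wild}.} \emph{For every fixed wild budget $B$, it is {\sf NP}-complete to decide whether an instance in which all vertices have budget $B$ has a solution.}
\begin{proof}
Membership in {\sf NP} is clear. Put
\[
d=\max\{j:(0,j)\in B\},\qquad p=\max\{i:(i,d)\in B\},\qquad t=\max\{i+j:(i,j)\in B\}.
\]
As $B$ is wild, either $p\ge2$ and $d\ge1$, or $p\le1$ and $d\ge2$.

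Let $H$ be a graph and let $\ell:V(H)\to\{0,\dots,d\}$. Call a partition of $V(H)$ into connected clusters \emph{good} if $(i,j+d-\ell(v))\in B$ whenever a vertex $v$ gains $i$ and loses $j$ edges in $H$. We use only two properties of this notion.
\begin{description}
\item[(i)] In a good partition, $v$ loses at most $\ell(v)$ edges and gains at most $t$. If it loses exactly $\ell(v)$, then it gains at most $p$.
\item[(ii)] If every $v$ loses at most $\ell(v)$ edges and gains at most $p$, then the partition is good.
\end{description}

{\bf Claim A:} \emph{The existence of a good partition reduces in polynomial time to the problem in the lemma.}

\2

{\bf Proof of Claim A:} For each $v\in V(H)$ add $d-\ell(v)$ new cliques of order $2t+2$, and join one vertex of each to $v$. Give all vertices budget $B$. If a solution split a new clique, then a vertex in its smallest part would lose more than $t$ edges. Any further vertex in the cluster of a new clique would gain more than $t$ edges. So each new clique is a cluster of every solution, and it is feasible as $(0,1)\in B$. Hence the solutions correspond exactly to the good partitions of $V(H)$.\smallqed

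We reduce from two {\sf NP}-complete problems. In {\sc Restricted Exact Cover} \cite{Gonzalez} we are given a family of triples in which each element lies in exactly three triples, and ask for a subfamily that partitions the elements. The other problem is 2-colourability of 3-uniform hypergraphs \cite{Lovasz}.

\2

{\bf Claim B:} \emph{If $p\ge2$, then deciding the existence of a good partition is {\sf NP}-hard.}

\2

{\bf Proof of Claim B:} Take an instance of {\sc Restricted Exact Cover}. For each element $e$, create a vertex $z_e$ with $p-1$ leaves attached. For each triple $S=\{e_1,e_2,e_3\}$, create a 4-cycle $v_0v_1v_2v_3v_0$, attach $p-2$ leaves to $v_0$, and for $i\in[3]$ add a vertex $x_{S,e_i}$ adjacent to $v_i$ and $z_{e_i}$. Let $\ell$ be 0 on the leaves and 1 elsewhere.

Suppose that an exact cover is given. Keep every leaf with its neighbour. For a triple $S$ in the cover, form clusters from $\{v_0,v_1,x_{S,e_1}\}$ and $\{v_2,v_3,x_{S,e_2},x_{S,e_3}\}$. For any other triple, form a cluster from its 4-cycle. Put $z_e$ with the two vertices $x_{S,e}$ for which $S$ is not in the cover. All clusters are connected and have at most $p+2$ vertices, so no vertex gains more than $p$ edges. Each $v$ loses at most $\ell(v)$ edges, and the partition is good by (ii).

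Conversely, take a good partition. By (i), each leaf is in the cluster of its neighbour, and this cluster has at most $p+2$ vertices. The cluster of $z_e$ contains $z_e$, its $p-1\ge1$ leaves, and at least two vertices $x_{S,e}$. So it contains exactly two of the latter and no further vertex. Say that $e$ \emph{selects} the unique triple $S$ for which $x_{S,e}$ is outside this cluster.

Suppose that $e$ selects $S$. Then $x_{S,e}$ loses its edge to $z_e$ and keeps its edge to the 4-cycle of $S$. By (i) its cluster has at most $p+2$ vertices. The cycle and its leaves already have $p+2$ vertices, so the cycle is not contained in one cluster. At least two of its edges are therefore deleted, and as no vertex loses two edges, every $v_i$ loses an edge of the cycle. Hence each $x_{S,e_i}$ is in the cluster of $v_i$, which is not the cluster of $z_{e_i}$. Thus all three elements of $S$ select $S$, and the selected triples form an exact cover.\smallqed

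{\bf Claim C:} \emph{If $p\le1$ and $d\ge2$, then deciding the existence of a good partition is {\sf NP}-hard.}

\2

{\bf Proof of Claim C:} Suppose that we are given clauses, each a set of three variables, and ask for a truth assignment under which every clause has between 1 and $p+1$ true variables. For $p=0$ this includes {\sc Restricted Exact Cover}, with triples as variables and elements as clauses. For $p=1$ it is 2-colourability of 3-uniform hypergraphs. So it is {\sf NP}-hard in both cases. We first turn it into an orientation problem on a cubic graph $F$ of girth at least $g=t+6$.

Take three copies of every clause, and create a \emph{clause vertex} for each copy. A variable now has $3k$ occurrences, where we may assume $k\ge1$. Represent it by a cycle of length $6k$ whose vertices are alternately black and white. Join the $3k$ black vertices to the clause vertices of the occurrences, one to each. Split the white vertices into $k$ triples, and join each triple to a new black vertex. The graph is cubic, and every edge has exactly one black end.

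Fix a connected cubic bipartite graph $R$ of girth at least $g$, with its sides coloured black and white. Cubic graphs of arbitrarily large girth exist \cite{ES}, and a component of the bipartite double cover of one will do. Fix an edge $bb'$ on a cycle of $R$, with $b$ black. Replace each edge $uv$ of our graph, where $u$ is black, by a new copy of $R-bb'$ and the edges $ub'$ and $bv$. Call the resulting cubic graph $F$. A cycle of $F$ lies in a copy of $R-bb'$ or contains a path from $b$ to $b'$ in such a copy. So $F$ has girth at least $g$.

Call an orientation of $F$ \emph{proper} if every black or white vertex is a source or a sink, and every clause vertex has in-degree between 1 and $p+1$. The black and white vertices arising from one variable induce a connected bipartite graph. So in a proper orientation its black vertices are all sources or all sinks, and its white vertices are the opposite. Call the variable true in the first case. The in-degree of a clause vertex is then its number of true variables. Hence proper orientations correspond to the desired assignments.

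Now define $H$. Its vertices are the edges of $F$, called \emph{tokens}, and two vertices $u',u''$ for each clause vertex $u$. Each vertex $u$ of $F$ contributes a subgraph of $H$, its \emph{cell}. If $u$ is black or white, the cell is a triangle on the three tokens at $u$. If $u$ is a clause vertex, the cell consists of the edge $u'u''$ and all edges from $u'$ and $u''$ to the three tokens at $u$. The graph $H$ is 4-regular. Two cells share at most one vertex, so cells are induced subgraphs. Let $\ell=2$ everywhere.

Given a proper orientation, form a cluster from the tokens directed into $u$, for each $u$ of positive in-degree, and add $u'$ and $u''$ if $u$ is a clause vertex. Each vertex loses at most two edges and gains at most $p$, so this partition is good.

Conversely, let $C$ be a cluster of a good partition. By (i), $H[C]$ has minimum degree at least 2, so $C$ contains a token. Also $|C|\le t+5<g$. The tokens in $C$ therefore form a non-empty forest in $F$. Let $u$ be a leaf of this forest and let $e$ be its edge in the forest. If $u$ is a clause vertex and $u'$ or $u''$ is in $C$, then that vertex loses its edges to the other two tokens at $u$. In all other cases $e$ loses both its edges in the cell of $u$. So some vertex of $C$ loses exactly two edges, and (i) gives $|C|\le3+p\le4$.

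A graph with at most four vertices and minimum degree at least 2 has a spanning cycle. If this cycle of $H[C]$ used edges of several cells, then the tokens at which it changes cell would form a closed trail of length at most 4 in $F$. This contradicts the girth, so $C$ lies in one cell, and this cell is unique. If it is a triangle, then $C$ is the whole cell. If it is the cell of a clause vertex $u$, then $C$ consists of $u'$, $u''$ and between 1 and $p+1$ tokens. Directing each token towards the vertex whose cell contains its cluster thus gives a proper orientation.\smallqed

Claims A, B and C together prove the lemma.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} classifies every family of budgets: unless ${\sf P}={\sf NP}$, the problem is tractable exactly when all of them are tame, and then so is its minimum-cost version. When all vertices have the same budget, nothing is lost by requiring it to be finite. Indeed, an infinite down-closed set contains all pairs $(i,0)$ or all pairs $(0,j)$, and then every graph has a solution.

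By Theorem \ref{thm:time}, further progress on the running time of $(1,1)$-\CE{} is the same as progress on perfect matching in sparse graphs. For example, a recent preprint \cite{OAI} announces a randomized maximum matching algorithm that runs in time $(n+m)^{1+o(1)}$. None of our results depends on it. Combined with Lemmas \ref{lem:totiling} and \ref{lem:tomatching}, it would solve $(1,1)$-\CE{} in randomized time $O(m)+n^{1+o(1)}$.

We leave two questions open. Does the linear-time reduction to matching extend to all tame budgets? Does fixed-parameter tractability in Corollary \ref{cor:fpt} survive when the budgets of the $k$ wild vertices are not bounded by a constant?

\begin{thebibliography}{99}

\bibitem{AK} F.~N. Abu-Khzam. On the complexity of multi-parameterized cluster editing. \emph{J. Discrete Algorithms}, 45:26--34, 2017.

\bibitem{Biedl} T.~Biedl. Linear reductions of maximum matching. In \emph{Proc. SODA 2001}, pages 825--826, 2001.

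\bibitem{DPS} R.~Duan, S.~Pettie, and H.-H. Su. Scaling algorithms for weighted matching in general graphs. \emph{ACM Trans. Algorithms}, 14(1), Article 8, 2018.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{FOS} Y.~Faenza, G.~Oriolo, and G.~Stauffer. Solving the weighted stable set problem in claw-free graphs via decomposition. \emph{J. ACM}, 61(4), Article 20, 2014.

\bibitem{FKSSS} V.~Froese, L.~Kellerhals, F.~Sommer, M.~Sorge, and O.~Such\'y. Parameterizing Cluster Editing by the number of deletions. arXiv:2610.27289, 2026.

\bibitem{Gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theor. Comput. Sci.}, 38:293--306, 1985.

\bibitem{GY} G.~Gutin and A.~Yeo. $(1,1)$-Cluster Editing is polynomial-time solvable. \emph{Discrete Appl. Math.}, 340:259--271, 2023. arXiv:2210.07722.

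\bibitem{HIA} H.~Heidrich, J.~Irmai, and B.~Andres. A 4-approximation algorithm for min max correlation clustering. In \emph{Proc. AISTATS 2024}. arXiv:2310.09196.

\bibitem{KU} C.~Komusiewicz and J.~Uhlmann. Cluster editing with locally bounded modifications. \emph{Discrete Appl. Math.}, 160(15):2259--2270, 2012.

\bibitem{KM} M.~K\v{r}iv\'anek and J.~Mor\'avek. NP-hard problems in hierarchical-tree clustering. \emph{Acta Inform.}, 23(3):311--323, 1986.

\bibitem{Lovasz} L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem{MV} S.~Micali and V.~V. Vazirani. An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. In \emph{Proc. FOCS 1980}, pages 17--27, 1980.

\bibitem{Minty} G.~J. Minty. On maximal independent sets of vertices in claw-free graphs. \emph{J. Combin. Theory Ser. B}, 28(3):284--304, 1980.

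\bibitem{NT} D.~Nakamura and A.~Tamura. A revision of Minty's algorithm for finding a maximum weight stable set of a claw-free graph. \emph{J. Oper. Res. Soc. Japan}, 44(2):194--204, 2001.

\bibitem{OAI} OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{PM} G.~J. Puleo and O.~Milenkovic. Correlation clustering and biclustering with locally bounded errors. In \emph{Proc. ICML 2016}. arXiv:1506.08189.

\bibitem{RKB} J.~M.~M. van Rooij, M.~E. van Kooten Niekerk, and H.~L. Bodlaender. Partition into triangles on bounded degree graphs. \emph{Theory Comput. Syst.}, 52(4):687--718, 2013.

\bibitem{SST} R.~Shamir, R.~Sharan, and D.~Tsur. Cluster graph modification problems. \emph{Discrete Appl. Math.}, 144(1--2):173--182, 2004.

\end{thebibliography}
\end{document}
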